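\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathfrak{R}_m}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\title{Radius-margin bounds from the Jacobian:\\ a law of robustness for every activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-based capacity bounds for neural networks depend on the weights, whereas robustness depends on the Jacobian of the computed function. We prove a radius-margin bound in terms of the latter. On a sphere of radius $R$ in $\R^d$, the $L$-Lipschitz networks with one hidden layer of $h$ neurons have, after centering, Rademacher complexity $O(RL\sqrt{h\log d/m})$ on $m$ uniform samples. The weights are unrestricted, and each neuron may have its own activation function, chosen after seeing the data. It follows that fitting $m$ noisy labels requires $RL=\Omega(\sqrt{m/(h\log d)})$. This proves the law of robustness conjectured by Bubeck, Li and Nagaraj for every activation function, up to a factor $\sqrt{\log d}$. Earlier general results needed bounded weights or piecewise linear activations. We obtain the conjectured bound with no logarithm when $h\le d/\log d$ and when $m\ge Chd\log d$.
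\end{abstract}

\section{Introduction}

The capacity of a support vector machine is controlled by the squared ratio of the radius of the data to the margin, whatever the dimension \cite{vapnik}. The same margin measures how much input noise the classifier tolerates. For neural networks these two roles have separated, and no single quantity is known to play both in general.

One family of capacity bounds counts parameters \cite{km,bhlm}. These bounds depend on the activation function, and are infinite for some Lipschitz activations such as the sine. A second family uses norms of the weights \cite{bartlett,nts,bft,grs,vss}. In this spirit Sharma, Jayadeva and Soman \cite{sjs} proposed radius-margin bounds for feed-forward networks. For one hidden layer of $h$ neurons their bound reads $h(RL_\sigma A_1A_2)^2$, where $A_1,A_2$ bound the weight vectors and $L_\sigma$ is the Lipschitz constant of the activation. They also observed, following \cite{sokolic}, that the input margin is governed by the Jacobian. Neurons can cancel, however, so the weights can be arbitrarily large while the Jacobian stays small. Bounds that use only the Jacobian grow exponentially with the dimension of the data \cite{sokolic}. This raises the question of whether $L_\sigma A_1A_2$ can be replaced by the true Lipschitz constant of the network.

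For random data, this question is the \emph{law of robustness} conjectured by Bubeck, Li and Nagaraj \cite{bln}. It states that a network with one hidden layer of $h$ neurons, any Lipschitz activation and any weights needs Lipschitz constant $\Omega(\sqrt{m/h})$ to fit $m$ randomly labelled points on the unit sphere. They proved special cases, including $m\approx d$. Bubeck and Sellke \cite{bs} proved the law up to a logarithm for general architectures with polynomially bounded weights. They also showed that a bound on the weights is necessary for deeper networks with suitably chosen activations. Recently Shmalo \cite{shmalo} removed the bound on the weights for one hidden layer with a continuous piecewise linear activation, at the cost of a logarithm of $hmd$ and a dependence on the number of pieces. To our knowledge the conjecture has remained open for general activations, even up to logarithmic factors.

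Our argument never estimates the weights. We average the network over small spherical caps. This preserves both the Lipschitz constant and the number of neurons, and it turns every activation into a polynomial. We then bound the complexity of the Jacobians of the averaged networks, one scale at a time. The ingredients are classical. The averaging kernels are of Jackson type \cite{ns}. Passing from ridge functions to polynomials and applying Warren's theorem \cite{warren} is the method of Maiorov \cite{maiorov}. Passing from values to gradients along circles is the Maurey--Pisier argument \cite{pisier}. Covering estimates for polynomial images, related to Lemma~\ref{lem:poly}, appear in \cite{zk}.

Our contributions are the following. First, we prove a generalization bound in terms of the radius, the margin, the Lipschitz constant and the number of neurons. Then we bound the number of random points, and the number of arbitrary points, that such networks can fit with a margin. Finally, we deduce the law of robustness for all activations and all weights. We do not remove the factor $\sqrt{\log d}$ when both $h>d/\log d$ and $m<Chd\log d$.

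\section{Preliminaries}

Let $d\ge2$, and let $\mathbb S_R$ be the sphere of radius $R$ about the origin in $\R^d$. The training set $((\x^1,y_1),\dots,(\x^m,y_m))$ is drawn i.i.d. Unless stated otherwise, the inputs are uniform on $\mathbb S_R$. We speak of \emph{random labels} when the $y_i$ are uniform on $\{-1,1\}$ and independent of the inputs. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

\medskip\noindent\textbf{Hypothesis class}: Let $\mathcal F_h$ consist of all functions
\begin{equation}\label{eq:class}
f(\x)=b+\sum_{j=1}^h(a_j+\bu_j\cdot\x)\,\sigma_j(\w_j\cdot\x),
\end{equation}
where $b,a_j\in\R$, $\bu_j,\w_j\in\R^d$, and the $\sigma_j:\R\to\R$ are arbitrary locally bounded Borel functions. Biases are absorbed into the $\sigma_j$. The case $\bu_j=0$ gives ordinary networks with one hidden layer. General $\bu_j$ also covers gated units such as SwiGLU. On the sphere, the class includes radial basis function networks and projection pursuit models.

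\medskip\noindent\textbf{Lipschitz constant and margin}: Let $\Lip(f)$ be the Euclidean Lipschitz constant of $f$ on $\mathbb S_R$. For differentiable $f$ it is at most the largest norm of the Jacobian on the enclosed ball. Put $\mathcal F_{h,L}=\{f\in\mathcal F_h:\Lip(f)\le L\}$. If $yf(\x)\ge\gamma>0$, then $f$ keeps its sign on the points of the sphere at distance less than $\gamma/L$ from $\x$. We write
\[
\Lambda=\frac{RL}{\gamma},\qquad \lambda=1+\min\Big\{1,\frac hd\Big\}\log d .
\]
Thus $\Lambda$ is the ratio of the radius to the certified input margin. Always $\lambda\le3\log d$, and $\lambda\le2$ when $h\le d/\log d$.

\medskip\noindent\textbf{Rademacher complexity}: With independent uniform signs $\xi_i$, and with the expectation taken over both signs and inputs,
\[
\Rad(\mathcal G)=\E\sup_{f\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\xi_if(\x^i)\Big| .
\]

\section{Radius-margin bounds}

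All proofs are in the Appendix.

\begin{theorem}\label{th:1}
For all $d\ge2$, all $h,m\ge1$ and all $R,L>0$,
\begin{equation}\label{eq:main}
\Rad\big(\{f-\E f:f\in\mathcal F_{h,L}\}\big)\le CRL\sqrt{\frac{\lambda h}{m}} .
\end{equation}
Moreover, fix $\gamma>0$ and let the labels in $\{-1,1\}$ have any conditional distribution. With probability at least $1-\delta$, every $f\in\mathcal F_{h,L}$ satisfies
\[
\mathbb P[yf(\x)\le0]\le\frac1m\sum_{i=1}^m\max\Big(0,1-\frac{y_if(\x^i)}\gamma\Big)+C\Lambda\sqrt{\frac{\lambda h}m}+C\sqrt{\frac{\log(2/\delta)}m}.
\]
\end{theorem}

We note three consequences.
\begin{enumerate}
\item The sample complexity is $O(\lambda h\Lambda^2)$. Up to the factor $\lambda$, each neuron costs as much as one support vector machine.
\item No norm of the weights and no regularity of the activations enters. The Jacobian constraint alone controls a class of infinite VC dimension.
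\item The dimension enters at most logarithmically, and not at all when $h\le d/\log d$.
\end{enumerate}

\noindent\textbf{Capacity on random data}: The growth in $\Lambda$ is at most quadratic, and it becomes at most linear once $\Lambda$ exceeds $\sqrt d\log d$.

\begin{theorem}\label{th:2}
There is an absolute constant $C_0$ with the following property. Suppose that the labels are random and that
\[
m\ge C_0\,h\min\big\{\lambda\Lambda^2,\ \Lambda\sqrt d+d\log d\big\}.
\]
Then with probability at least $1-Ce^{-cm}$, no $f\in\mathcal F_{h,L}$ satisfies $y_if(\x^i)\ge\gamma$ for all $i$.
\end{theorem}

\noindent\textbf{Capacity on arbitrary data}: With no assumption on the inputs, the VC dimension at margin $\gamma$ is still polynomial. For the class of all Lipschitz functions it is exponential in $d$ once $\Lambda$ is a large enough constant.

\begin{theorem}\label{th:3}
Let $\x^1,\dots,\x^m$ be any points in the ball of radius $R$. Suppose that for every $y\in\{-1,1\}^m$ some $f\in\mathcal F_h$ is $L$-Lipschitz on this ball and satisfies $y_if(\x^i)\ge\gamma$ for all $i$. Then $m\le Chd(\Lambda+\log d)$.
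\end{theorem}

\subsection{Robustness to input noise}

The bounds above imply that a narrow network which overfits must be sensitive to perturbations of its input.

\begin{theorem}[Law of robustness]\label{th:4}
Let the inputs be uniform on the unit sphere, let the labels lie in $[-1,1]$, and let $\nu=\E\operatorname{Var}(y\mid\x)$ be the noise level. Fix $\epsilon\in(0,1)$. With probability at least $1-Ce^{-c\epsilon^2m}$, every $f\in\mathcal F_h$ satisfies
\[
\frac1m\sum_{i=1}^m(f(\x^i)-y_i)^2\le\nu-\epsilon\quad\Longrightarrow\quad\Lip(f)\ge c\,\epsilon\sqrt{\frac m{\lambda h}} .
\]
\end{theorem}

This improves on the bound of \cite{shmalo} for spherical data even for the ReLU, since $\lambda\le3\log d$ for all $h$ and $m$. The next theorem gives the regimes in which the conjecture holds exactly, and treats the Gaussian inputs also considered in \cite{bln}.

\begin{theorem}\label{th:5}
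Let the labels be random. With probability at least $1-Ce^{-c\sqrt m}$, the following holds for every $f\in\mathcal F_h$ such that $y_if(\x^i)\ge1$ for all $i$.
\begin{enumerate}
\item[(a)] For inputs uniform on the unit sphere, $\Lip(f)\ge c\sqrt{m/h}$ if $h\le d/\log d$ or $m\ge2C_0hd\log d$. In the second case, even $\Lip(f)\ge cm/(h\sqrt d)$.
\item[(b)] For inputs drawn from $N(0,I_d/d)$, the Lipschitz constant of $f$ on the ball of radius $3$ is at least $c\sqrt{m/(h\log d)}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For one hidden layer and uniform inputs, the radius, the certified input margin and the number of neurons control capacity. The weights and the activation function play no role. This establishes the law of robustness for every activation, exactly in two regimes and up to $\sqrt{\log d}$ elsewhere. The remaining logarithm comes from the degree of the averaging kernel in Warren's theorem, and we do not know whether it is necessary. We also do not know whether the factor $d$ in Theorem~\ref{th:3} is needed.

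\appendix
\section*{Appendix}

We use the following published results.

\begin{enumerate}
\item[(F1)] \cite{warren} For $s\ge n$ polynomials of degree at most $D\ge1$ in $n$ real variables, the set where none of them vanishes has at most $(CDs/n)^n$ connected components.
\item[(F2)] \cite[Chapters 5 and 8]{vershynin} Let $\g$ be a standard Gaussian vector. If $Y$ is $B$-Lipschitz, then $\E e^{\beta Y(\g)}\le e^{\beta\E Y(\g)+C\beta^2B^2}$ for $\beta>0$. If $T$ is a set of unit vectors whose $\epsilon$-separated subsets have size at most $M(\epsilon)$, then
\[
\E\sup_{\bv\in T}|\g\cdot\bv|\le C+C\int_0^2\sqrt{\log M(\epsilon)}\,d\epsilon .
\]
A class of $\{-1,1\}$-valued functions of VC dimension $V\ge1$ has $\Rad\le C\sqrt{V/m}$.
\item[(F3)] (Symmetrization, contraction and bounded differences \cite{blm}.) Let $\psi(\cdot,y)$ be $B$-Lipschitz for each $y$, and put
\[
Z=\sup_{f\in\mathcal G}\Big(\E\psi(f(\x),y)-\frac1m\sum_i\psi(f(\x^i),y_i)\Big).
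\]
Then $\E Z\le2B\,\Rad(\mathcal G)$. If $\psi$ takes values in an interval of length $B'$, then $\mathbb P[Z\ge\E Z+t]\le e^{-2mt^2/B'^2}$.
\item[(F4)] \cite{ly} On a compact $n$-dimensional manifold without boundary and with nonnegative Ricci curvature, every positive solution of $\partial_tu=\Delta u$ satisfies, for $0<t_1<t_2$,
\[
u(x,t_1)\le u(x',t_2)\Big(\frac{t_2}{t_1}\Big)^{n/2}\exp\frac{\operatorname{dist}(x,x')^2}{4(t_2-t_1)} .
\]
\end{enumerate}
Fact (F4) is needed only to improve $\log d$ to $\lambda$.

Replacing $f(\x)$ by $f(R\x)/\gamma$, we work on the unit sphere with $\gamma=1$ and $L=\Lambda$. Let $\mu$ be the uniform probability measure on the sphere and let $\nabla$ be the tangential gradient. Write $[t]$ for the number $t$ clipped to $[-1,1]$.

\subsection*{Proof of Theorem \ref{th:1}}

An \emph{averaging operator} is an operator of the form
\[
Kf(\x)=\E f(\x\cos\Theta+\bv\sin\Theta),
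\]
where $\bv$ is a uniform unit vector orthogonal to $\x$, and $\Theta\in[0,\pi]$ is an independent angle whose law does not depend on $\x$. Put $\tau(K)=\E\Theta$. Then $\|f-Kf\|_\infty\le\tau(K)\Lip(f)$. A composition of averaging operators is an averaging operator, and $\tau$ is subadditive by the triangle inequality.

Averaging operators commute with orthogonal maps. They also satisfy $\Lip(Kf)\le\Lip(f)$. Indeed, the planar rotation $Q$ taking $\x$ to $\x'$ moves every unit vector by at most $\|\x-\x'\|$, and $Kf(\x')=K(f\circ Q)(\x)$.

For an integer $N\ge1$, let $\mathcal Q_N$ be the class of functions
\begin{equation}\label{eq:poly}
p(\x)=\sum_{j=1}^h\big(p_j(\w_j\cdot\x)+(\bu_j\cdot\x)\,\tilde p_j(\w_j\cdot\x)\big),
\end{equation}
where $p_j,\tilde p_j$ are univariate polynomials of degree at most $dN$. Let $\mathcal P_N=\{p\in\mathcal Q_N:\Lip(p)\le1\}$.

\begin{lemma}\label{lem:kernel}
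There are commuting averaging operators $K_1,K_2,\dots$ such that $K_1f=\E f$, $\tau(K_N)\le15/N$ and $K_N\mathcal F_h\subseteq\mathcal Q_N$.
\end{lemma}

\begin{proof}
The function $F(\theta)=\big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\big)^2$ is a polynomial of degree $N-1$ in $\cos\theta$. Define the polynomial $q_N$ by $q_N(\cos\theta)\propto F(\theta)^d$ and $\int q_N(\x\cdot\z)\,d\mu(\z)=1$. Set
\[
K_Nf(\x)=\int q_N(\x\cdot\z)f(\z)\,d\mu(\z).
\]
This is an averaging operator whose angle has density proportional to $F(\theta)^d\sin^{d-2}\theta$, and $q_1=1$. The kernel of $K_NK_M$ at $(\x,\z)$ is unchanged by the reflection that exchanges $\x$ and $\z$. It is therefore symmetric, which gives $K_NK_M=K_MK_N$.

For $\theta\le1/N$ we have $F(\theta)\ge0.9$ and $\sin\theta\ge0.84\,\theta$, so
\[
\int_0^\pi F^d\sin^{d-2}\theta\,d\theta\ge\frac{(3/4)^dN^{1-d}}d .
\]
For all $\theta\in(0,\pi]$ we have $F(\theta)\le(\pi/N\theta)^2$. Hence the part of $\int_0^\pi\theta F^d\sin^{d-2}\theta\,d\theta$ with $\theta>14/N$ is at most
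\[
\int_{14/N}^\infty\theta^{d-1}\Big(\frac\pi{N\theta}\Big)^{2d}d\theta=\frac{(\pi^2/14)^dN^{-d}}d .
\]
Since $\pi^2/14<3/4$, we obtain $\tau(K_N)\le14/N+1/N$.

Now consider one neuron in \eqref{eq:class}. After modifying $\sigma$ we may assume $\|\w\|=1$. Splitting off the component of $\bu$ along $\w$, we write the neuron as $\phi(\w\cdot\z)+(\bu\cdot\z)\sigma(\w\cdot\z)$ with $\bu\perp\w$. For real $s,r$ and a unit vector $\be\perp\w$, put $\x=s\w+r\be$ and
\[
I_1=\int q_N(\x\cdot\z)\phi(\w\cdot\z)\,d\mu(\z),\qquad I_2=\int q_N(\x\cdot\z)(\be\cdot\z)\sigma(\w\cdot\z)\,d\mu(\z).
\]
Both are polynomials in $(s,r)$ of degree at most $dN$, and by symmetry they do not depend on $\be$. Replacing $(r,\be)$ by $(-r,-\be)$ shows that $I_1$ is even in $r$ and $I_2$ is odd in $r$.

The component of $\z$ orthogonal to $\w$ and $\be$ integrates to zero, so $K_N$ maps the neuron to $I_1+(\bu\cdot\be)I_2$. On the sphere we have $s=\w\cdot\x$, $r^2=1-s^2$ and $r(\bu\cdot\be)=\bu\cdot\x$. The image is therefore one summand of \eqref{eq:poly}. The constant $b$ is absorbed into $p_1$.
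\end{proof}

The next lemma charges a logarithm of the degree to the nonlinear parameters only.

\begin{lemma}\label{lem:poly}
Call a polynomial in $(\theta,\alpha)\in\R^{n_1}\times\R^{n_2}$ admissible if it has degree at most $D\ge1$ in $\theta$ and is affine in $\alpha$. Put $V=n_2+n_1\log(2D)$.
\begin{enumerate}
\item[(a)] If $s$ admissible polynomials attain all $2^s$ patterns of nonzero signs, then $s\le CV$.
\item[(b)] Let $T$ be a subset of the image of a map with admissible coordinates, and suppose $\|\bv\|\le B$ on $T$. Then $\E\sup_{\bv\in T}|\g\cdot\bv|\le CB\sqrt V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=n_1+n_2$. We first show that $s\ge n$ admissible polynomials attain at most
\begin{equation}\label{eq:count}
D^{n_1}(Cs/n)^n
\end{equation}
patterns of nonzero signs. Choose one witness $(\theta,\alpha)$ for each pattern. Let $P$ be a multiple of the Chebyshev polynomial of degree $D$, with amplitude larger than every $|\alpha_i|$ that occurs among the witnesses. Substitute $\alpha_i=P(\zeta_i)$ and adjoin the $n_2$ polynomials $P'(\zeta_i)$. This gives at most $2s$ polynomials of degree at most $2D$ in $(\theta,\zeta)$.

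Each witness has $D^{n_2}$ preimages, and none of the polynomials vanishes at them. Two preimages of the same witness are separated by a zero of some $P'(\zeta_i)$. Preimages of different witnesses have different sign patterns. All preimages thus lie in distinct components, and (F1) gives \eqref{eq:count}.

For (a) we may assume $s\ge n$. Then \eqref{eq:count} gives
\[
s\log2\le n_1\log D+n\log(Cs/n)\le n_1\log D+s/2+C'n,
\]
so $s\le CV$.

For (b), normalize the nonzero elements of $T$, and take $M\ge2$ of the resulting unit vectors that are $\epsilon$-separated, where $\epsilon\le2$. A random hyperplane through the origin almost surely contains none of them. It separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $s=\max\{n,\lceil2\pi\epsilon^{-1}\log M\rceil\}$ hyperplanes separate all pairs. A linear functional of the map is admissible, so $M$ is at most \eqref{eq:count}. With $t=(\log M)/n$, this reads
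\[
t\le\frac{n_1}n\log D+\log\frac C\epsilon+\log(1+t).
\]
Since $\log(1+t)\le t/2+1$, we get $\log M\le2n_1\log D+2n\log(C/\epsilon)$. Now apply (F2).
\end{proof}

For a class $\mathcal P$ of smooth $1$-Lipschitz functions, define the Gaussian width of its Jacobians by
\[
\omega(\mathcal P)=\sup_{\x^1,\dots,\x^m}\ \E\sup_{p\in\mathcal P}\Big|\sum_{i=1}^m\nabla p(\x^i)\cdot\g^i\Big| ,
\]
where the $\g^i$ are independent standard Gaussian vectors in $\R^d$.

\begin{lemma}\label{lem:step}
For every averaging operator $K$,
\[
\Rad\big((I-K)\mathcal P\big)\le\frac{2\tau(K)\,\omega(\mathcal P)}{m\sqrt d}.
\]
\end{lemma}

\begin{proof}
Take independent uniform unit vectors $\bv^i\perp\x^i$ and one common angle $\Theta$. Put $\x^i(s)=\x^i\cos s+\bv^i\sin s$. By Jensen's inequality and the fundamental theorem of calculus,
\[
m\,\Rad\big((I-K)\mathcal P\big)\le\E\int_0^\Theta\sup_{p\in\mathcal P}\Big|\sum_i\nabla p(\x^i(s))\cdot\xi_i\dot\x^i(s)\Big|\,ds .
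\]
For fixed $s$, the pairs $(\x^i(s),\xi_i\dot\x^i(s))$ are independent uniformly distributed orthonormal pairs, as are the pairs $(\x^i,\bv^i)$. The right side therefore equals
\[
\tau(K)\,\E\sup_{p\in\mathcal P}\Big|\sum_i\nabla p(\x^i)\cdot\bv^i\Big| .
\]
The projection of $\g^i$ orthogonal to $\x^i$ has the law of $r_i\bv^i$. Here $r_i$ is independent of $(\x^i,\bv^i)$, and $\E r_i\ge\sqrt{2(d-1)/\pi}\ge\sqrt d/2$. Jensen's inequality in the $r_i$ completes the proof.
\end{proof}

To remove the logarithm for narrow networks, we also average over small random rotations. Let $Q_t$ be Brownian motion on $SO(d)$, started at the identity. Its generator is $\sum_{a<b}X_{ab}^2$, where $X_{ab}$ is the infinitesimal rotation of the $(a,b)$ coordinate plane. Define
\[
H_Nf(\x)=\E f(Q_t\x),\qquad t=\frac1{dN^2}.
\]
This is the heat semigroup of the sphere at time $t$. The $H_N$ are therefore averaging operators that commute with each other and with every $K_M$. From $\E[\x\cdot Q_t\x]=e^{-(d-1)t}$ we get $\E\|Q_t\x-\x\|^2\le2/N^2$, and hence $\tau(H_N)\le3/N$.

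\begin{lemma}\label{lem:width}
For all $N\ge1$,
\[
\omega(\mathcal P_N)\le C\sqrt{mhd(N+\log d)}\qquad\text{and}\qquad\omega(H_N\mathcal P_N)\le C\sqrt{mhd(N+\lambda)} .
\]
\end{lemma}

\begin{proof}
Fix the inputs. For $p\in\mathcal P_N$, the vector $(\nabla p(\x^i))_{i\le m}$ has norm at most $\sqrt m$. It is linear in the at most $4hdN$ coefficients of the $p_j$ and $\tilde p_j$. It has degree at most $dN+1$ in the $2hd$ coordinates of the $\w_j$ and $\bu_j$. Lemma~\ref{lem:poly}(b) gives the first bound.

The class $\mathcal P_N$ is invariant under rotations, so $\omega(H_N\mathcal P_N)\le\omega(\mathcal P_N)$ by convexity. This proves the second bound when $2h\ge d$.

Now let $k=2h<d$. For a $k$-dimensional subspace $E$, let $\mathcal P_N(E)$ consist of the members of $\mathcal P_N$ that have a representation \eqref{eq:poly} with all $\w_j,\bu_j\in E$. Every member of $\mathcal P_N$ lies in some $\mathcal P_N(E)$. Put
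\[
Y(E)=\sup_{p\in\mathcal P_N(E)}\Big|\sum_i\nabla p(\x^i)\cdot\g^i\Big| .
\]
This is a $\sqrt m$-Lipschitz function of $(\g^i)_{i\le m}$. For fixed $E$ there are only $4h^2$ nonlinear parameters. By Lemma~\ref{lem:poly}(b),
\[
\E Y(E)\le C\sqrt{m\big(hdN+h^2\log(dN)\big)}\le\omega_0:=C\sqrt{mhd(N+\lambda)} .
\]

If $p\in\mathcal P_N(E)$, then $p\circ Q_t\in\mathcal P_N(Q_t^{-1}E)$. The rotation $Q_t^{-1}$ has the same law as $Q_t$. Hence $Q_t^{-1}E$ is distributed as Brownian motion on the Grassmannian of $k$-planes at time $t$. The Grassmannian is a compact symmetric space of nonnegative curvature and of dimension at most $kd$. Its distance is the Euclidean norm of the principal angles, so its diameter is at most $\pi\sqrt k/2$.

Apply (F4) to the heat kernel with $t_1=1/(dN^2)$ and $t_2=2/d$, and average over $x'$. This shows that the density of $Q_{t_1}^{-1}E$ with respect to the uniform probability measure $dE'$ is at most $e^\kappa$, where $\kappa=Chd\log(2N)$. Consequently, for every $\beta>0$, every $E$ and every $p\in\mathcal P_N(E)$, Jensen's inequality gives
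\[
\Big|\sum_i\nabla H_Np(\x^i)\cdot\g^i\Big|\le\E_Q\,Y(Q_{t_1}^{-1}E)\le\frac1\beta\Big(\kappa+\log\int e^{\beta Y(E')}\,dE'\Big).
\]
The right side depends on neither $p$ nor $E$. By Jensen's inequality and (F2), its expectation is at most $\kappa/\beta+\omega_0+C\beta m$. Taking $\beta=\sqrt{\kappa/m}$ proves the second bound.
\end{proof}

\noindent\textbf{Proof of the theorem}: For \eqref{eq:main} we may take $L=1$. Put $A_N=H_NK_N$. These are commuting averaging operators with $A_1f=\E f$, $\tau(A_N)\le18/N$ and $A_N\mathcal F_{h,1}\subseteq H_N\mathcal P_N$. Since $A_Nf\to f$ uniformly,
\[
f-\E f=\sum_{n=1,2,4,\dots}(A_{2n}f-A_nf).
\]
Commutativity gives the identity
\begin{equation}\label{eq:tele}
A_{2n}f-A_nf=(I-A_n)A_{2n}f-(I-A_{2n})A_nf .
\end{equation}
Lemmas~\ref{lem:step} and~\ref{lem:width} apply to both terms on the right. The left side of \eqref{eq:main} is therefore at most
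\[
\sum_{n=1,2,4,\dots}\frac Cn\sqrt{\frac{h(n+\lambda)}m}\le C\sqrt{\frac{\lambda h}m}.
\]

Next let $\mathcal G_\Lambda=\{f\in\mathcal F_{h,\Lambda}:|\E f|\le1+2\Lambda\}$. By \eqref{eq:main},
\begin{equation}\label{eq:G}
\Rad(\mathcal G_\Lambda)\le C\,\frac{1+\Lambda\sqrt{\lambda h}}{\sqrt m}.
\end{equation}
Every $f\in\mathcal F_{h,\Lambda}$ satisfies $|f-\E f|\le2\Lambda$. If such an $f$ is not in $\mathcal G_\Lambda$, then $[f]$ is the constant $1$ or $-1$. Thus $\mathcal F_{h,\Lambda}$ and $\mathcal G_\Lambda$ have the same clipped functions.

The loss $\min\{1,1-y[t]\}$ is $1$-Lipschitz in $t$ and depends only on $[t]$. It lies between the $0$--$1$ loss and the hinge loss. Applying (F3) and \eqref{eq:G} to it gives the second claim. \qed

\subsection*{Proof of Theorem \ref{th:2}}

Let $Z=\sup_{f\in\mathcal F_{h,\Lambda}}\frac1m\sum_iy_i[f(\x^i)]$. If some $f$ fits all labels with margin $1$, then $Z=1$. By (F3) it suffices to prove $\E Z\le1/2$, since then $\mathbb P[Z=1]\le e^{-m/8}$. We may assume that $m$ exceeds a large constant, as the claim is otherwise vacuous. If $m\ge C_0\lambda h\Lambda^2$, then (F3) and \eqref{eq:G} give $\E Z\le1/2$.

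Suppose instead that $m\ge C_0h(\Lambda\sqrt d+d\log d)$. For an integer $N$, put
\[
a=\sqrt{\frac{hd(N+\log d)}m},\qquad b=\frac\Lambda{N\sqrt d}.
\]
Since $K_Nf\in\mathcal Q_N$ and clipping is $1$-Lipschitz,
\begin{equation}\label{eq:split}
\E Z\le\Rad([\mathcal Q_N])+\E\sup_{f\in\mathcal F_{h,\Lambda}}\frac1m\sum_i|f-K_Nf|(\x^i).
\end{equation}

Set $\sgn0=-1$. The class $\mathcal Q_N$ is closed under adding constants, so any labelling that it realizes is also realized with nonzero values. By Lemma~\ref{lem:poly}(a),
\begin{equation}\label{eq:vc}
\operatorname{VCdim}(\sgn\mathcal Q_N)\le Chd(N+\log d).
\end{equation}
Since $[t]=\frac12\int_{-1}^1\sgn(t-s)\,ds$, fact (F2) bounds the first term of \eqref{eq:split} by $Ca$.

For the second term, let $(\x,\bv)$ be a uniform orthonormal pair. For smooth $\Lambda$-Lipschitz $f$, integrating along circles as in Lemma~\ref{lem:step} gives
\[
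\E|f-K_Nf|\le\tau(K_N)\,\E|\nabla f(\x)\cdot\bv|\le\frac{15\Lambda}{N\sqrt{d-1}}\le Cb .
\]
This extends to every $\Lambda$-Lipschitz $f$, which is the uniform limit of the smooth functions $K_Mf$. Identity \eqref{eq:tele} also holds for the operators $K_n$. By Lemmas~\ref{lem:step} and~\ref{lem:width},
\[
\Rad\big((I-K_N)\mathcal F_{h,\Lambda}\big)\le\sum_{n=N,2N,4N,\dots}\frac{C\Lambda}n\sqrt{\frac{h(n+\log d)}m}\le Cab .
\]
Applying (F3) with $\psi(t,y)=-|t|$, we conclude that $\E Z\le C(a+b+ab)$.

Take $N=\lceil B\Lambda/\sqrt d\rceil$ with $B\ge1$. Then $b\le1/B$ and $a^2\le CB/C_0$. Choosing first $B$ and then $C_0$ large gives $\E Z\le1/2$. \qed

\subsection*{Proof of Theorem \ref{th:3}}

Lift each point of the unit ball to $(\x^i,\sqrt{1-\|\x^i\|^2})$ on the unit sphere of $\R^{d+1}$. Regard $f$ as a function on this sphere that ignores the last coordinate. It is $\Lambda$-Lipschitz and has the form \eqref{eq:class}. For $N=\lceil30\Lambda\rceil$, Lemma~\ref{lem:kernel} gives $\|f-K_Nf\|_\infty\le1/2$. Hence $\mathcal Q_N$, in dimension $d+1$, shatters the lifted points, and \eqref{eq:vc} gives the bound. \qed

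\subsection*{Proof of Theorem \ref{th:4}}

We may assume that $\epsilon^2m$ exceeds a large constant. Put $\Lambda=c\epsilon\sqrt{m/(\lambda h)}$ with $c$ small. By \eqref{eq:G}, $\Rad(\mathcal G_\Lambda)\le\epsilon/16$.

The loss $([t]-y)^2$ is $4$-Lipschitz in $t$ and takes values in $[0,4]$. By (F3), with probability at least $1-e^{-\epsilon^2m/32}$, every $f\in\mathcal F_{h,\Lambda}$ satisfies
\[
\frac1m\sum_i(f(\x^i)-y_i)^2\ge\frac1m\sum_i([f(\x^i)]-y_i)^2>\E([f(\x)]-y)^2-\epsilon\ge\nu-\epsilon .
\]
On this event, any $f\in\mathcal F_h$ with empirical loss at most $\nu-\epsilon$ has $\Lip(f)>\Lambda$. \qed

\subsection*{Proof of Theorem \ref{th:5}}

(a) If $h\le d/\log d$, then $\lambda\le2$, and we apply Theorem~\ref{th:2} with $\Lambda=\sqrt{m/(2C_0h)}$. If $m\ge2C_0hd\log d$, we apply it with $\Lambda=m/(2C_0h\sqrt d)$. This value satisfies $\Lambda^2\ge m\log d/(2C_0h)$.

(b) Put $L_0=c\sqrt{m/(h\log d)}$ and $J=\lceil8L_0/\sqrt d\rceil$. We have
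\[
\E(\|\x\|-1)^2\le\E(\|\x\|^2-1)^2=\frac2d,
\]
so $\|\x\|$ lies within $2/\sqrt d$ of $1$ with probability at least $1/2$. Divide this range into $J$ intervals of length at most $1/(2L_0)$. Fix one of them that has probability at least $1/(2J)$, and let $R\le3$ be its right endpoint. By the Chernoff bound, at least $m/(4J)$ inputs have their norm in this interval, except with probability $e^{-m/(16J)}$.

Condition on the norms and project these inputs radially onto $\mathbb S_R$. The projections are independent and uniform, and their labels are random. If $f$ is $L_0$-Lipschitz on the ball of radius $3$, it fits them with margin $1/2$. This corresponds to $\Lambda\le6L_0$. Theorem~\ref{th:2} excludes such an $f$, except with probability $Ce^{-cm/J}$, provided that
\[
m\ge4C_0Jh\min\big\{36\lambda L_0^2,\ 6L_0\sqrt d+d\log d\big\}.
\]
If $L_0\le\sqrt d$, then $J\le8$, and we use the first entry of the minimum. Otherwise $J\le9L_0/\sqrt d$, and we use the second. In both cases the right side is at most $ChL_0^2\log d$, which is at most $m$ when the constant in $L_0$ is small. Finally, $J\le C\sqrt m$ gives the stated probability. \qed

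\begin{thebibliography}{99}
\bibitem{bartlett} P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem{bft} P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bln} S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\bibitem{bs} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
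\bibitem{grs} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{km} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.}, 54, 1997.
\bibitem{ly} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156, 1986.
\bibitem{maiorov} V. E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99, 1999.
\bibitem{ns} D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.
\bibitem{nts} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986.
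\bibitem{sjs} M. Sharma, Jayadeva and S. Soman. Radius-margin bounds for deep neural networks. arXiv preprint, 2018.
\bibitem{shmalo} Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
\bibitem{sokolic} J. Sokoli\'c, R. Giryes, G. Sapiro and M. R. D. Rodrigues. Robust large margin deep neural networks. \emph{IEEE Trans. Signal Process.}, 65, 2017.
\bibitem{vapnik} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.
\bibitem{vss} G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{zk} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv preprint, 2023.
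\end{thebibliography}

\end{document}
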